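# Pointwise Estimation of Linear Functionals in High Dimensional Linear Models: A Short Proof of the General Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear functionals of regression coefficients are often of more direct interest than the coefficients themselves. Zhao, Zhou and Liu (2024) estimate such a functional by one coordinate of a LASSO fit in a transformed model with $n+1$ parameters. Their theory rests on a general error bound for this coordinate, their Theorem 1. In this paper, we give a short proof of that theorem with explicit constants. The central step is a single quadratic inequality, which yields both branches of the bound for all $q\in[0,1]$. It needs no thresholded support, cone condition or spectral decomposition. The proof covers every invertible basis and every tuning constant $a_0\ge2$ allowed in the original statement. Examples show that the constant in the bound must depend on the design, and that it cannot be free of $n$ when $a_0<\sqrt{32/3}$.

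**Keywords:** Approximate sparsity, LASSO, linear transformation, pointwise estimator

## 1 Introduction

In many applications of high dimensional regression, the target is a single number $\boldsymbol\beta^\top x$, such as a contrast or a predicted value. Substituting the LASSO estimator (Tibshirani, 1996) for $\boldsymbol\beta$ works well for sparse coefficients, but may fail for dense ones. Zhao, Zhou and Liu (2024), referred to below as ZZL, rewrite the model so that a multiple $\alpha_x$ of $\boldsymbol\beta^\top x$ is one of $n+1$ coefficients, and apply the LASSO there. Their Theorem 1 bounds the error in $\alpha_x$ for a generic basis, and their later results apply it to particular bases.

In this paper, we are concerned with the proof of that theorem. The usual analysis of the LASSO under $\ell_q$ sparsity has several stages (Bickel et al., 2009; Negahban et al., 2012). One thresholds the parameter to obtain a support, places the error in an enlarged cone, verifies a restricted eigenvalue condition on that set, and then derives $\ell_2$ and $\ell_1$ bounds. The proof of ZZL is in their supplement, which we have not seen. Our comparison is therefore with this usual route, and no result of theirs is used.

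The work closest to ours is de Castro (2013). He bounds the Euclidean norm through the distortion of the kernel of the design, and obtains an $\ell_1$ oracle inequality by maximizing a quadratic. We borrow both ideas and prove the forms that we need. Measuring sparsity by capped coefficients is familiar from Zhang and Zhang (2014). Reading one coordinate from the optimality conditions is standard in work on debiasing (van de Geer et al., 2014), and the form of the bound suggests that ZZL do so too. The use of Gaussian concentration to separate the tuning parameter from the confidence level follows Bellec and Tsybakov (2016) and Bellec et al. (2018).

Our starting point is that the transformed design has a one-dimensional kernel, and the sparsity condition of ZZL is exactly a bound on the distortion of that kernel.

First, this gives an elementary deterministic bound. An explicit splitting along the kernel replaces the singular value decomposition, and a scalar inequality replaces the choice of a support. For $a_0\ge7$, a union bound then finishes the proof.

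Second, we reach every $a_0\ge2$. The customary event on which the penalty dominates the noise is of no use here, since its probability can tend to zero. We instead use the distance from the noise to that event, together with a short symmetry argument for very small signals.

Section 2 recalls the model. Section 3 states the theorem and the steps of its proof. Section 4 shows how its constants have to be understood, and Section 5 contains some discussion. All proofs are given in the Supplementary Materials after the references.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, and $\operatorname{dist}$ for Euclidean distance. The smallest singular value of $\Gamma$ is $\lambda_{\min}(\Gamma)$, and $\Phi$ is the standard normal distribution function. A vector $u\in\mathbb R^{n+1}$ is indexed by $0,\dots,n$, with $u_{-0}=(u_1,\dots,u_n)^\top$. The standard basis of $\mathbb R^{n+1}$ is $e_0,\dots,e_n$. We use the convention $0^0=0$.

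## 2 The framework for pointwise estimation

Let $\mathbf Y=\mathbf X\boldsymbol\beta+\varepsilon$, where $\mathbf X\in\mathbb R^{n\times p}$ is fixed, $n\ge2$, and $\varepsilon\sim N(0,\sigma^2I_n)$. Fix $x\in\mathbb R^p$ with $\mathbf Xx\ne0$.

### 2.1 The transformed model

Let $\Gamma\in\mathbb R^{n\times n}$ be invertible with columns of unit length. It may depend on $(x,\mathbf X)$. With $Q_x=I_p-xx^\top/\|x\|^2$, ZZL define

$$z_x=\frac{\mathbf Xx}{\|\mathbf Xx\|},\qquad \alpha_x=\frac{\|\mathbf Xx\|}{\sqrt n\,\|x\|^2}\,\boldsymbol\beta^\top x,\qquad \boldsymbol\theta=n^{-1/2}\Gamma^{-1}\mathbf XQ_x\boldsymbol\beta .$$

Put $A=(z_x,\Gamma)$ and $\boldsymbol\alpha=(\alpha_x,\boldsymbol\theta^\top)^\top$. Then $\mathbf Y=\sqrt nA\boldsymbol\alpha+\varepsilon$. The kernel of $A$ is spanned by the unit vector

$$v_x=(1,-b_x^\top)^\top\big/\sqrt{1+\|b_x\|^2},\qquad b_x=\Gamma^{-1}z_x .$$

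Sparsity is measured by $R_q=|\alpha_x|^q+\sum_{j=1}^n|\theta_j|^q$ for $q\in[0,1]$.

### 2.2 The penalized estimator and its rescaling

Let $\lambda_n=a_0\sigma\sqrt{(\log n)/n}$ with $a_0\ge2$. The estimator $\hat{\boldsymbol\alpha}=(\hat\alpha_x,\hat{\boldsymbol\theta}^\top)^\top$ is any minimizer of $n^{-1}\|\mathbf Y-\sqrt nAu\|^2+\lambda_n\|u\|_1$.

It is convenient to work in units of $\lambda_n$. Set

$$u^*=\frac{\boldsymbol\alpha}{\lambda_n},\qquad \hat u=\frac{\hat{\boldsymbol\alpha}}{\lambda_n},\qquad \Delta=\hat u-u^*,\qquad w=\frac{\varepsilon}{\lambda_n\sqrt n},\qquad s=\frac{R_q}{\lambda_n^{q}}=\sum_{j=0}^n|u_j^*|^q .$$

Then $w\sim N\big(0,(a_0^2\log n)^{-1}I_n\big)$, and $\hat u$ minimizes

$$\|y-Au\|^2+\|u\|_1,\qquad y=Au^*+w. \tag{2.1}$$

For each column $A_j$ of $A$, the residual $r=y-A\hat u$ satisfies the optimality conditions

$$|A_j^\top r|\le\tfrac12,\qquad A_j^\top r=\tfrac12\operatorname{sign}(\hat u_j)\ \text{ if }\hat u_j\ne0. \tag{2.2}$$

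## 3 Properties of the penalized estimator $\hat\alpha_x$

We state the general result in Section 3.1. Sections 3.2 and 3.3 give the two parts of its proof.

### 3.1 The general result with a generic $\Gamma$

Define

$$L=\frac{1}{\lambda_{\min}(\Gamma)}\Big(1+\frac{\sqrt n}{\|v_x\|_1}\Big),\qquad a_*=\sqrt{32/3}\approx3.27 .$$

Since $\Gamma$ has unit columns, $L\ge1$. The following is Theorem 1 of ZZL, with its unspecified constants made explicit.

**Theorem 1.** *Assume the $\boldsymbol\alpha$-sparsity condition*

$$R_q\le C\lambda_n^q\|v_x\|_1^2 \tag{3.1}$$

*for some $q\in[0,1]$, where $C>0$ is arbitrary if $q>0$, and $0<C\le2^{-10}$ if $q=0$. Then, with probability at least $1-C_1n^{-3}$, every minimizer satisfies*

$$|\hat\alpha_x-\alpha_x|\le\frac54\lambda_n+C_\kappa\lambda_n^{1-q}R_q\min\big\{\lambda_n^{q/2}R_q^{-1/2}\|\Gamma^\top z_x\|,\ \|\Gamma^\top z_x\|_\infty\big\}, \tag{3.2}$$

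*where the last term is zero if $R_q=0$. One may take $C_1=125$ and*

$$C_\kappa=cL^2\ \text{ if }a_0\ge a_*,\qquad C_\kappa=c\,nL^2\ \text{ if }2\le a_0<a_* .$$

*Here $c=1000(1+\sqrt C)T_0$, and $T_0$ is the least $T\ge1$ with $T^q\ge2^{10}C$.*

*If $\Gamma$ is orthogonal, (3.1) may be replaced by $R_q\le C'\lambda_n^q\|\Gamma^\top z_x\|_1^2$ with $C'=C/2$.*

The constant $c$ depends only on $(C,q)$, and $L$ can be computed from the design. Moreover, $L$ is bounded when $\Gamma$ is well conditioned and $\|v_x\|_1$ has order $\sqrt n$. The same proof gives the constant in terms of a restricted eigenvalue.

**Corollary 1.** *Let $a_0\ge a_*$ and $0<\kappa\le1$. In place of (3.1), assume that $\|Au\|^2\ge\kappa\|u\|^2$ whenever $\|u\|_1\le32\sqrt s\,\|u\|$. Then (3.2) holds with $C_\kappa=300/\kappa$, with probability at least $1-125n^{-3}$.*

### 3.2 A deterministic bound

In the units of Section 2.2, inequality (3.2) reads

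$$|\Delta_0|\le\tfrac54+C_\kappa\rho,\qquad \rho=\min\{\sqrt s\,\|g\|,\ s\|g\|_\infty\},\qquad g=\Gamma^\top z_x. \tag{3.3}$$

The sparsity condition enters only through the next lemma, which is a version of Theorem 1.1 of de Castro (2013) for the matrix $A$.

**Lemma 1.** *Under (3.1), every $u\in\mathbb R^{n+1}$ satisfies*

$$\sqrt s\,\|u\|\le\sqrt C\,\|u\|_1+L\sqrt s\,\|Au\|. \tag{3.4}$$

Let $\mathcal K=\{h\in\mathbb R^n:\|A^\top h\|_\infty\le7/16\}$ and $D=\operatorname{dist}(w,\mathcal K)$. Thus $D=0$ when the penalty dominates the noise by a fixed margin.

**Proposition 1.** *Suppose that (3.4) holds with some $L\ge1$, and that $D^2\le Ts$ for some $T\ge T_0$. Then every minimizer of (2.1) satisfies*

$$|\Delta_0|\le\tfrac12+|z_x^\top w|+96(1+\sqrt C)\,TL^2\rho .$$

For $a_0\ge7$, a union bound gives $w\in\mathcal K$ with probability at least $1-2n^{-3}$. Theorem 1 in this range is then immediate from Proposition 1.

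### 3.3 Smaller tuning constants

For smaller $a_0$, the distance $D$ may be positive. Proposition 1 still applies with a larger $T$, unless $s$ is close to zero. The next lemma handles that case. Put $\delta=\sqrt6/a_0$.

**Lemma 2.** *With probability at least $1-2n^{-3}$, every minimizer of (2.1) satisfies $|\hat u_0|\le\frac12(\|u^*\|_1+\delta)^2$.*

This part of the argument uses one outside result, the Gaussian concentration inequality (Borell, 1975). It states that if $N\sim N(0,I_n)$ and $E$ is closed with $P(N\in E)\ge1/2$, then $P\{\operatorname{dist}(N,E)>t\}\le e^{-t^2/2}$ for all $t\ge0$. In our units, it gives

$$P(w\in E)\ge\tfrac12\quad\Longrightarrow\quad P\{\operatorname{dist}(w,E)>\delta\}\le n^{-3}. \tag{3.5}$$

## 4 Results on the constants for three types of designs

The statement of ZZL describes $C$, $C_1$ and $C_\kappa$ only as positive constants. We now show that they cannot all be arbitrary or universal.

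For a unit vector $z\in\mathbb R^n$, take $p=n+1$, $x=e_0$, $\mathbf X=\sqrt n(z,I_n)$ and $\Gamma=I_n$. Then $z_x=z$ and $\boldsymbol\alpha=\boldsymbol\beta$. Hence every pair $(z_x,\boldsymbol\alpha)$ below arises from the original linear model.

**Proposition 2.** *Let $\Gamma=I_n$ and $q=0$, and fix $\sigma$, $a_0$, $C$ and $C_1$. Call $C_\kappa$ valid for $z_x$ if (3.2) holds with probability at least $1-C_1n^{-3}$ for every $\boldsymbol\alpha$ satisfying (3.1). The following conclusions hold for all large $n$.*

1. *If $2\le a_0<a_*$, there is a $z_x$ with $L\le1+\sqrt2$ for which every valid $C_\kappa$ is at least $\eta\sqrt n$. Here $\eta>0$ depends only on $a_0$.*
2. *For every $a_0\ge2$, there is a $z_x$ for which every valid $C_\kappa$ is at least $1/(2\lambda_n)-5/4$.*
3. *If $C\ge1/2$, there is a $z_x$ for which no finite $C_\kappa$ is valid.*

By conclusion 1, the threshold $a_*$ is exact: Theorem 1 gives a constant depending only on $(L,C,q)$ for every $a_0\ge2$ at which such a statement is true. By conclusion 2, dependence on the design cannot be removed even for orthogonal $\Gamma$. By conclusion 3, some upper bound on $C$ is necessary when $q=0$.

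## 5 Discussion

In this paper, we derive the general error bound for the pointwise estimator from one inequality along the kernel of the design and one completed square. Rates deduced from the bound should be read with $L$, or the inverse restricted eigenvalue, under control. We have not optimized the numerical constants, including $2^{-10}$. For $2\le a_0<a_*$, the factor $n$ leaves the bound with little statistical content. Proposition 2 shows that a factor of at least $\sqrt n$ is unavoidable there, and we do not determine the best power.

## Supplementary Materials

We use the elementary tail bound $2\Phi(-t)\le\min\{1,\sqrt{2/\pi}/t\}\,e^{-t^2/2}$ for $t>0$.

### A The main argument

**Proof of Lemma 1.** Write $u=k+h$, where

$$k=u_0(1,-b_x^\top)^\top,\qquad h=\big(0,(\Gamma^{-1}Au)^\top\big)^\top .$$

Since $k$ is a multiple of $v_x$, we have $\|v_x\|_1\|k\|=\|k\|_1\le\|u\|_1+\sqrt n\|h\|$. Also $\|h\|\le\|Au\|/\lambda_{\min}(\Gamma)$. Hence

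$$\|u\|\le\|k\|+\|h\|\le\|u\|_1/\|v_x\|_1+L\|Au\| .$$

Multiply by $\sqrt s$ and use $\sqrt s\le\sqrt C\|v_x\|_1$, which is (3.1). ∎

**Proof of Proposition 1.** Comparing the values of (2.1) at $\hat u$ and $u^*$ gives

$$\|A\Delta\|^2\le2w^\top A\Delta+\|u^*\|_1-\|u^*+\Delta\|_1 .$$

Splitting $w$ at its nearest point in $\mathcal K$ gives $2w^\top A\Delta\le\frac78\|\Delta\|_1+2D\|A\Delta\|$. For real $a$ and $d$, the triangle inequality gives $|a|-|a+d|\le2\min\{|a|,|d|\}-|d|$. Therefore

$$\|A\Delta\|^2+\tfrac18\|\Delta\|_1\le2D\|A\Delta\|+2\sum_j\min\{|u_j^*|,|\Delta_j|\}. \tag{A.1}$$

Put $m_j=\min\{|u_j^*|/T,1\}$. Then

$$\min\{|u_j^*|,|\Delta_j|\}\le m_j(T+|\Delta_j|),\qquad m_j^2\le m_j\le T^{-q}|u_j^*|^q .$$

By the Cauchy–Schwarz inequality, (3.4) and $T^q\ge\max\{1,2^{10}C\}$, the sum in (A.1) is at most

$$Ts+T^{-q/2}\sqrt s\,\|\Delta\|\le Ts+\tfrac1{32}\|\Delta\|_1+L\sqrt s\,\|A\Delta\| .$$

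Let $B=L\sqrt{Ts}$. Each of $D$, $\sqrt{Ts}$ and $L\sqrt s$ is at most $B$. Substituting in (A.1) and completing the square, we obtain

$$\big(\|A\Delta\|-2B\big)^2+\tfrac1{16}\|\Delta\|_1\le6B^2. \tag{A.2}$$

Thus $\|\Delta\|_1\le96B^2$ and $\|A\Delta\|\le5B$. By (3.4), $\sqrt s\,\|\Delta\|\le(96\sqrt C+5)B^2$. With $M=96(1+\sqrt C)TL^2$, it follows that

$$\|\Delta\|_1\le Ms,\qquad \|\Delta\|\le M\sqrt s .$$

When $s=0$, the second bound follows from the first. Hölder's inequality now gives $|g^\top\Delta_{-0}|\le M\rho$. Finally,

$$z_x^\top r=z_x^\top w-\Delta_0-g^\top\Delta_{-0},$$

and $|z_x^\top r|\le\frac12$ by (2.2). This proves the claim. ∎

**Proof of Theorem 1 for $a_0\ge7$.** The columns of $A$ have unit length, so

$$P(w\notin\mathcal K)\le(n+1)\,n^{-49a_0^2/512}\le2n^{-3}.$$

If $w\in\mathcal K$, then $D=0$ and $|z_x^\top w|\le7/16$. Lemma 1 and Proposition 1 with $T=T_0$ give (3.3).

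For orthogonal $\Gamma$, the vector $b_x=\Gamma^\top z_x$ has unit length. Hence $\|v_x\|_1^2=(1+\|b_x\|_1)^2/2\ge\|\Gamma^\top z_x\|_1^2/2$. The condition with $C'=C/2$ therefore implies (3.1), whatever the value of $a_0$. ∎

### B Extension to all $a_0\ge2$

**Proof of Lemma 2.** Let $\tilde u$ be a minimizer of (2.1) for another response $\tilde y$, with residual $\tilde r$. Then $y-\tilde y=(r-\tilde r)+A(\hat u-\tilde u)$. The inner product of these two summands is

$$\sum_j(\hat u_j-\tilde u_j)\,A_j^\top(r-\tilde r),$$

and every term is nonnegative by (2.2). Using also $\|a+b\|^2\ge4a^\top b$, we get

$$\|y-\tilde y\|^2\ge\max\big\{\|r-\tilde r\|^2,\ 4(\hat u_0-\tilde u_0)\,z_x^\top(r-\tilde r)\big\}. \tag{B.1}$$

In particular, the residual is a well defined continuous function of the response. It is odd, by the symmetry of (2.1). Thus $E=\{\tilde y:z_x^\top\tilde r\le0\}$ is closed and $E\cup(-E)=\mathbb R^n$. It follows that $P(w\in E)=P(w\in-E)\ge1/2$.

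Suppose that $\hat u_0>0$, so that $z_x^\top r=1/2$. For any $\tilde y\in E$, (2.2) forces $\tilde u_0\le0$, and (B.1) gives $\|y-\tilde y\|^2\ge2\hat u_0$. Since $\|y-w\|=\|Au^*\|\le\|u^*\|_1$,

$$2\hat u_0\le\operatorname{dist}(y,E)^2\le\big(\|u^*\|_1+\operatorname{dist}(w,E)\big)^2 .$$

If $\hat u_0<0$, the same bound holds for $-\hat u_0$ with $-E$ in place of $E$. Apply (3.5) to both sets. ∎

**Proof of Theorem 1 for $2\le a_0<7$.** Since $C_1=125$, we may assume that $n\ge6$. In each case below, the exceptional probability is at most $2n^{-3}$. Note that $P(|z_x^\top w|>\delta)\le n^{-3}$.

*Case 1: $s<1/5$.* Every $|u_j^*|$ is less than 1, so $\|u^*\|_1\le s$. Since $\delta\le\sqrt6/2$, Lemma 2 gives

$$|\Delta_0|\le\tfrac15+\tfrac12\big(\tfrac15+\tfrac{\sqrt6}2\big)^2<\tfrac54 .$$

*Case 2: $s\ge1/5$ and $a_0\ge a_*$.* Here $\delta\le3/4$ and $(7a_0/16)^2\ge2$. Hence

$$P(w\notin\mathcal K)\le2(n+1)\Phi\big(-\sqrt{2\log n}\big)\le\frac{n+1}{n\sqrt{\pi\log n}}<\frac12 .$$

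By (3.5), outside the exceptional event both $D$ and $|z_x^\top w|$ are at most $3/4$. Then $D^2\le3s$, and Proposition 1 with $T=3T_0$ gives (3.3) with constant $288(1+\sqrt C)T_0L^2$.

*Case 3: $s\ge1/5$ and $a_0<a_*$.* We have $P(\|w\|_\infty>\sqrt2)\le n^{1-a_0^2}\le n^{-3}$. So outside the exceptional event, $D^2\le\|w\|^2\le2n\le10ns$ and $|z_x^\top w|\le\delta<5/4$. Proposition 1 with $T=10nT_0$ gives

$$|\Delta_0|\le\tfrac54+\tfrac12+960(1+\sqrt C)T_0\,nL^2\rho .$$

Moreover,

$$\rho\ge\frac{\|g\|_\infty}{5}\ge\frac{\lambda_{\min}(\Gamma)}{5\sqrt n}\ge\frac1{5\sqrt n\,L}.$$

Thus $\frac12\le3nL^2\rho$, and (3.3) follows. ∎

**Proof of Corollary 1.** Inequality (3.4) holds with $C=2^{-10}$ and $L=\kappa^{-1/2}$. Indeed, its first term suffices when $\|u\|_1>32\sqrt s\|u\|$, and its second term suffices otherwise. For $a_0\ge a_*$, the proof of Theorem 1 uses (3.1) and $L$ only through (3.4) and $L\ge1$. Now $T_0=1$, so the resulting constant is at most $288(33/32)/\kappa<300/\kappa$. ∎

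### C Proof of Proposition 2

(1) Take $z_x=n^{-1/2}(1,\dots,1)^\top$ and $\boldsymbol\alpha=e_0$. Then $s=1$ and $\|v_x\|_1^2\ge n/2$. So $L\le1+\sqrt2$, and (3.1) holds for large $n$. The bound (3.3) becomes $|\Delta_0|\le5/4+C_\kappa/\sqrt n$.

Write $w=\xi z_x+w^\perp$, where $\xi=z_x^\top w$ is independent of $w^\perp$. Let $\psi$ be truncation to $[-\frac12,\frac12]$, and define

$$G(t)=n^{-1/2}\sum_{j=1}^n\psi\big(w_j^\perp+tn^{-1/2}\big).$$

This function is nondecreasing and 1-Lipschitz. Given $\hat u_0$, the remaining coordinates of $\hat u$ are obtained by soft thresholding, so $z_x^\top r=G(\xi-\Delta_0)$.

The event $\{G(0)\le0\}$ is independent of $\xi$ and has probability at least $1/2$, by symmetry. On this event, if $\hat u_0>0$, then $G(\xi-\Delta_0)=1/2$, which forces $\Delta_0\le\xi-1/2$. If instead $\hat u_0\le0$, then $\Delta_0\le-1/\lambda_n$, and $1/\lambda_n\to\infty$.

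Since $a_0<a_*$, we can choose $\eta>0$ with $\nu=a_0^2(3/4+\eta)^2/2<3$. For large $n$,

$$P\big(|\Delta_0|>\tfrac54+\eta\big)\ge\tfrac12P\big(\xi<-\tfrac34-\eta\big)=n^{-\nu+o(1)}>C_1n^{-3}.$$

Hence every valid $C_\kappa$ is at least $\eta\sqrt n$.

(2) Let $K=\sqrt{2/C}$. Take $z_x$ with first entry $z_1=\{1-K^2/(n-1)\}^{1/2}$ and all other entries equal to $K/(n-1)$. Then $\|v_x\|_1^2\ge K^2/2=1/C$, so both $\boldsymbol\alpha=e_0$ and $\boldsymbol\alpha=e_1$ satisfy (3.1).

These two parameters have $\alpha_x=1$ and $\alpha_x=0$. The squared distance between the corresponding means of $\mathbf Y$ is

$$2n(1-z_1)\le2n(1-z_1^2)\le4K^2 .$$

By the Neyman–Pearson lemma, any estimator of $\alpha_x$ errs by at least $1/2$ with probability at least $\Phi(-K/\sigma)$ under one of them. This probability exceeds $C_1n^{-3}$ for large $n$. The right side of (3.2) is at most $(5/4+C_\kappa)\lambda_n$, which must therefore be at least $1/2$.

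(3) Take $z_x=(1,0,\dots,0)^\top$, so that $\|v_x\|_1^2=2$. For every $t>0$, both $te_0$ and $te_1$ satisfy (3.1), and they give the same distribution of $\mathbf Y$. Under one of them, the error is at least $t/2$ with probability at least $1/2$. The right side of (3.2) does not depend on $t$, so no finite $C_\kappa$ is valid once $C_1n^{-3}<1/2$. ∎
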